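# Q-learning without Eventual Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what Q-learning and rank-based SARSA learn when state-action-dependent discount factors satisfy no discounting condition, so that lifetime values may be infinite. We treat finite decision processes and turn-based zero-sum games with arbitrary spectral radii and arbitrary recurrence structure. Rewards and discount factors are bounded and nonnegative, and the initial and one-period Q-factors are positive. The step sizes of each state-action pair must add up to $c\log t$, apart from a constant and a polynomially small error. If the optimal $n$-period Q-factor has order $\rho^n n^k$, then with probability one the learned Q-factor is $t^{c(\rho-1)}$ times a polynomial of degree $k$ in $\log t$, up to a polynomially small relative error. After finitely many updates, every greedy policy attains the optimal $n$-period value up to a factor independent of $n$. With positive expected rewards, the ratio tends to one wherever values grow subexponentially. Multichain average-reward and risk-sensitive control are special cases. Examples show that the restrictions on step sizes and signs cannot simply be dropped.

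**Keywords:** State-action-dependent discounting, Q-learning, SARSA, growth optimality, multichain models, risk-sensitive control

## 1. Introduction

In many economic and financial models, discount factors depend on states and actions and can exceed one. Negative interest rates have this effect, as does normalizing a growing economy by its size. Yeh (2024) proves that Q-learning (Watkins, 1989), SARSA and double Q-learning converge in finite models of this kind under *eventual discounting*, which requires the discount matrix of every stationary policy to have spectral radius below one. With positive rewards, this is exactly the condition for maximal lifetime values to be finite (Peng et al., 2026).

Eventual discounting is, however, a property of the transition law, which a model-free learner does not know. It also fails for average-reward problems, and it can fail in risk-sensitive control and in models of growth. Values may then be infinite, but policies are far from equivalent: one may earn $3^n$ in $n$ periods while another earns $2^n$. The question is whether Q-learning still learns how to act.

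We show that it does. Consider any finite model with bounded nonnegative rewards and discount factors, and with positive initial and one-period Q-factors. Suppose that the cumulative step size of each pair is $c\log t$ plus a constant, up to a polynomially small error. The usual harmonic steps have this property under an irreducible behavior policy, and a simple variant has it under $\varepsilon$-greedy exploration of a communicating model. We prove two results, both with probability one.

First, the iterates have the expansion

$$Q_t(x,a)=t^{c(\rho-1)}\big[p(c\log t)+O(t^{-\delta})\big],$$

where $p$ is a polynomial of degree $k$ and $\rho^n n^k$ is the order of the optimal $n$-period Q-factor at $(x,a)$.

Second, after a finite time, every greedy policy attains the optimal $n$-period value up to a constant factor, from every state and for every $n$. With positive expected rewards, the ratio tends to one at all states with subexponential growth. Under exponential growth, stationary policies cannot in general do better than a constant factor.

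The same update rule therefore solves total-reward, average-reward and risk-sensitive problems. It needs no reference state, normalization or decomposition of the state space. We assume more about signs and step sizes than Yeh (2024), and Section 5 explains why some such restrictions are needed. The results are asymptotic and do not cover double Q-learning.

The proof rests on the observation that, with nonnegative data, sampling noise is bounded relative to the Bellman update itself. It can therefore be absorbed into the step sizes, however unequal the Q-factors become. What remains is a perturbed piecewise linear differential equation, which we solve one growth order at a time.

**Related literature -** For average rewards, Abounadi et al. (2001) study relative value Q-learning in unichain models, and Yu et al. (2024) treat weakly communicating models. Yu and Heidt (2026) approach multichain models through a hierarchical decomposition. For risk-sensitive control, Borkar (2002) proves convergence of a normalized Q-learning algorithm under irreducibility. We know of no earlier Q-learning theorem for general reducible multiplicative models or games. The use of visit counts to equalize learning speeds goes back to Borkar (1998). Chen and Nanda (2025) show that calendar-time step sizes lead average-reward Q-learning to the wrong target. Bravo and Cominetti (2024) treat averaged noise as a summable perturbation of a nonexpansive iteration.

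When the model is known, multiplicative dynamic programs go back to Howard and Matheson (1972). Growth optimality and expansions of value iteration are studied by Rothblum and Whittle (1982) and Zijm (1987) for maximization, and by Bondarenko (2009) for minimization. Akian et al. (2019) study growth rates in games. Our use of Laurent series follows Miller and Veinott (1969) and Kohlberg (1980). The exponential convergence step is in the spirit of Schweitzer and Federgruen (1979).

Section 2 describes the model and the algorithms. Sections 3 and 4 state and prove the main results. Section 5 gives counterexamples, and the appendix proves three auxiliary lemmas.

## 2. Q-learning and SARSA

### 2.1. Background

A finite Markov decision process has a state space $\mathsf X$, nonempty action sets $\Gamma(x)$, a transition kernel $P$ and a discount function $\beta\ge0$. Let $\mathsf G$ be the set of feasible pairs $i=(x,a)$. Let $r(i)$ be the expected reward, and put

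$$K(i,x'):=\beta(i,x')P(i,x').$$

We treat several algorithms together by ranking actions, as in Singh et al. (2000). A *ranking* $\pi$ specifies a bijection $\pi(x,\cdot)\colon\Gamma(x)\to\{1,\dots,|\Gamma(x)|\}$ at each state. It is *$Q$-greedy* if $\pi(x,a)<\pi(x,b)$ implies $Q(x,a)\ge Q(x,b)$. Fix a probability vector $\omega_x$ on the ranks at each state, and define

$$S_\pi Q(x):=\sum_a\omega_x(\pi(x,a))Q(x,a),\qquad SQ(x):=\sum_l\omega_x(l)Q^{(l)}(x),$$

where $Q^{(l)}(x)$ is the $l$-th largest entry of $Q(x,\cdot)$. Thus $SQ=S_\pi Q$ whenever $\pi$ is $Q$-greedy. The Q-factor Bellman operator is $HQ:=r+KSQ$.

**Example 2.1.** If every $\omega_x$ is concentrated on the first rank, then $SQ(x)=\max_aQ(x,a)$ and a ranking selects a stationary policy. Concentration on the last rank gives cost minimization. Mixing the two kinds of states gives a turn-based zero-sum game. Nonincreasing weights give the restricted rank-based randomized (RRR) policies of Singh et al. (2000), and then $SQ=\max_\pi S_\pi Q$.

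### 2.2. Optimality without Eventual Discounting

Since lifetime values may be infinite, we compare policies over long finite horizons. Fix a terminal reward $v_0\ge0$. The optimal $n$-period Q-factors and values are

$$q_n:=r+Kv_{n-1},\qquad v_n:=Sq_n\qquad(n\ge1).\tag{1}$$

For a ranking $\pi$ and a set $Z\subset\mathsf X$, let $S_{\pi,Z}$ agree with $S_\pi$ on $Z$ and with $S$ elsewhere. Define $q_n^{\pi,Z}$ and $v_n^{\pi,Z}$ by using $S_{\pi,Z}$ in (1). Then $v_n^{\pi,\mathsf X}$ is the value of the stationary policy given by $\pi$. In a game, if $Z$ contains exactly the states of one player, then $v_n^{\pi,Z}$ is the payoff when that player commits to $\pi$ and the opponent responds optimally.

Write $a_n\asymp b_n$ if the ratio is eventually bounded above and away from zero. We call $\pi$

- *order optimal* if $v_n^{\pi,Z}(x)\asymp v_n(x)$ for all $x$ and $Z$;
- *asymptotically optimal at $x$* if $v_n^{\pi,Z}(x)/v_n(x)\to1$ for all $Z$.

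**Example 2.2.** Under exponential growth, an asymptotically optimal ranking need not exist. Take one maximizing state, $v_0=0$, and two actions with $(\beta,r)=(2,1)$ and $(1,10)$. The stationary policies earn $2^n-1$ and $10n$. Switching from the first action to the second in the last period earns more than $10\cdot2^{n-1}$.

### 2.3. The Algorithms

At time $t=1,2,\dots$, the learner chooses a pair $i_t$ and a step size $\alpha_t(i_t)\in[0,1)$. Both are measurable with respect to the history $\mathscr F_t$, and $\alpha_t(i)=0$ for $i\ne i_t$. The learner observes a successor $x_t'\sim P(i_t,\cdot)$, a reward $r_t$ and a discount factor $\beta_t$, where

$$\mathbb E[r_t\mid\mathscr F_t]=r(i_t),\qquad \mathbb E[\beta_t\mid\mathscr F_t,x_t']=\beta(i_t,x_t').$$

The next pair need not start at $x_t'$, so restarts and simulators are allowed. The update is

$$Q_{t+1}(i)=(1-\alpha_t(i))Q_t(i)+\alpha_t(i)Y_t.\tag{2}$$

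*Q-learning* uses the target $Y_t=r_t+\beta_t\,SQ_t(x_t')$.

*SARSA* uses $Y_t=r_t+\beta_tQ_t(x_t',a_t')$. Given $\mathscr F_t$ and $(x_t',r_t,\beta_t)$, the action $a_t'$ is drawn with the probabilities $\omega_{x_t'}$ applied to a $Q_t$-greedy ranking.

In both cases, $\mathbb E[Y_t\mid\mathscr F_t]=HQ_t(i_t)$.

## 3. Main Results

### 3.1. Assumptions and Convergences

**Assumption 3.1.** The samples $r_t$ and $\beta_t$ lie in a fixed bounded subset of $[0,\infty)$. All entries of $Q_1$ and of $q_1=r+Kv_0$ are strictly positive.

The condition on $q_1$ holds with $v_0=0$ if expected rewards are positive. It holds with $v_0=\mathbb 1$ unless some pair has both zero reward and zero discount factor.

**Assumption 3.2.** There are constants $c>0$ and $\varepsilon\in(0,1]$ such that, with probability one (w.p.1),

$$\sum_{s<t}\alpha_s(i)=c\log t+A_i+O(t^{-\varepsilon})\qquad(i\in\mathsf G).\tag{3}$$

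The finite numbers $A_i$ and the implied constants may be random.

**Lemma 3.1.** *Assumption 3.2 holds in each of the following cases.*

*(a) The step size at the $n$-th visit to a pair is $c/(n+n_0)$, with $n_0\ge c$. W.p.1, the number of visits to $i$ before time $t$ is $\nu_it+O(t^{1-\varepsilon})$, with $\nu_i>0$. This visit condition holds if $\{i_t\}$ is an irreducible Markov chain on $\mathsf G$.*

*(b) The step size is $\min\{1/2,\ c\log(t/s_t(i_t))\}$, where $s_t(i)$ is the last visit to $i$ before $t$, and it is $1/2$ at a first visit. W.p.1, $t-s_t(i)=O(t^{1-\varepsilon})$ for every $i$. This visit condition holds along one trajectory of a communicating model if the conditional probabilities of all feasible actions stay above a positive constant.*

In the following theorems, $\{Q_t\}$ is generated by either algorithm of Section 2.3.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. There are constants $\rho_i>0$ and integers $k_i\ge0$ such that $q_n(i)\asymp\rho_i^{\,n}n^{k_i}$. W.p.1, there are $\delta>0$ and polynomials $p_i$ of degree $k_i$, with positive leading coefficients, such that*

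$$Q_t(i)=t^{c(\rho_i-1)}\big[p_i(c\log t)+O(t^{-\delta})\big]\qquad(i\in\mathsf G).\tag{4}$$

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. W.p.1, there is a finite time $t_0$ with the following properties.*

*(a) For $t\ge t_0$, every $Q_t$-greedy ranking is order optimal.*

*(b) Suppose also that $r(i)>0$ for all $i$. Then these rankings are asymptotically optimal at every $x$ with $v_n(x)^{1/n}\to1$. Moreover, whenever $\rho_i=1$,*

$$\lim_{t\to\infty}\frac{Q_t(i)}{(c\log t)^{k_i}}=\lim_{n\to\infty}\frac{q_n(i)}{n^{k_i}}.\tag{5}$$

The polynomials, $\delta$ and $t_0$ may depend on the sample path.

### 3.2. Three Criteria

The next corollaries specialize the theorems to maximization, minimization or turn-based games. Each assumes Assumptions 3.1 and 3.2 and holds w.p.1. None restricts the recurrent classes of any policy.

**Corollary 3.1 (total reward).** *Let all expected rewards be positive and $v_0=0$. Put $Q^*=\lim q_n$ and $v^*=\lim v_n$, allowing infinite entries. Then $Q_t\to Q^*$, and eventually every greedy policy attains $v^*$ at every state.*

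**Corollary 3.2 (average reward).** *Let $\beta\equiv1$ and let all expected rewards be positive. Then $g(i):=\lim q_n(i)/n$ exists, and $Q_t(i)-g(i)\,c\log t$ converges at a polynomial rate in $t$. Eventually every greedy policy attains the optimal long-run average reward from every state.*

Here $\rho_i=k_i=1$. Bounded rewards of either sign can be handled by adding a constant to the observed rewards, which does not change the optimal policies.

**Corollary 3.3 (risk-sensitive control).** *Let $r=0$, $v_0=\mathbb 1$ and $\beta=e^{\ell}$ for a payoff or cost function $\ell$. Then $1+\log Q_t(i)/(c\log t)\to\rho_i$. Eventually every greedy policy attains, from every state, the optimal value of*

$$\lim_{n\to\infty}\frac1n\log\mathbb E_x\exp\sum_{m=0}^{n-1}\ell(X_m,A_m,X_{m+1}).$$

## 4. Proofs for Main Results

### 4.1. Preliminaries

Products, quotients and inequalities of vectors are entrywise, and $\|\cdot\|$ is the maximum norm.

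**Removing the rewards.** Add a state $\partial$ with one action, and denote the new pair by $\partial$ as well. Set $K(i,\partial)=r(i)$ for $i\in\mathsf G$, $K(\partial,\partial)=1$, and $K(\partial,x)=0$ for $x\in\mathsf X$. On $\bar{\mathsf G}=\mathsf G\cup\{\partial\}$, define

$$F:=KS,\qquad M_\pi:=KS_\pi.$$

We extend $Q_t$ and $q_n^{\pi,Z}$ by the value $1$ at $\partial$. On such vectors, $F$ agrees with $H$ on $\mathsf G$.

The map $F$ is Lipschitz, order preserving and positively homogeneous. No row of $K$ vanishes, so $F$ preserves strict positivity. Each $M_\pi$ is a nonnegative matrix, and $FQ=M_\pi Q$ if $\pi$ is $Q$-greedy.

**Differential inequalities.** Solutions are locally Lipschitz functions of a variable $\tau$, and differential relations hold almost everywhere. A function is *negligible* if it is $O(e^{-\delta\tau})$ for some $\delta>0$. A vector field $V$ is *cooperative* if it is locally Lipschitz and $V_i(z)$ is nondecreasing in $z_j$ for $j\ne i$.

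The next two lemmas are of a known type. The first is the Kamke–Müller comparison principle, and the second adapts an argument of Ishikawa (1976). Both are proved in the appendix.

**Lemma 4.1.** *Let $V$ be cooperative. Suppose that $\dot y\le V(y)+f$ and $\dot z\ge V(z)+f$ for $\tau\ge T$, and that $y(T)\le z(T)$. Then $y\le z$ for $\tau\ge T$.*

**Lemma 4.2.** *Let $V$ be cooperative, with $V(z+a\mathbb 1)=V(z)$ for all $a\in\mathbb R$. Let $z$ be bounded, and let $\dot z-V(z)$ be negligible.*

*(a) The function $z$ converges to a zero of $V$.*

*(b) If $V$ is positively homogeneous and the limit is $0$, then $z$ is negligible.*

**Residues.** For a real rational function $R$ and $a\in\mathbb R$, put

$$[R]_a(\tau):=\operatorname{Res}_{s=a}e^{s\tau}R(s).$$

If the principal part of $R$ at $a$ is $\sum_jb_j(s-a)^{-j-1}$, then $[R]_a=e^{a\tau}\sum_jb_j\tau^j/j!$. Thus $[R]_a$ is linear in $R$, vanishes exactly when $R$ has no pole at $a$, and has derivative $[sR]_a$. Inspection of the leading coefficient also gives

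$$R(s_m)\ge0\text{ along a sequence }s_m\downarrow a\quad\Longrightarrow\quad[R]_a(\tau)\ge0\text{ for large }\tau.\tag{6}$$

### 4.2. From Learning to a Differential Equation

An *approximate solution* is a strictly positive function $\xi$, defined for large $\tau$, such that

$$\dot\xi=F\xi+\eta\,\xi\quad\text{with }\eta\text{ negligible}.\tag{7}$$

**Lemma 4.3.** *Under Assumptions 3.1 and 3.2, w.p.1 there are $\delta>0$ and an approximate solution $\xi$ such that $\xi_\partial(\tau)=e^\tau$ and*

$$Q_t=t^{-c}\,\xi(c\log t)\,\big(1+O(t^{-\delta})\big).$$

*Proof.* **Step 1: absorbing the noise.** Since $\alpha_t<1$ and $Y_t\ge0$, all iterates are strictly positive. Almost surely, $r_t=0$ when $r(i_t)=0$, and $\beta_t=0$ when $K(i_t,x_t')=0$. For SARSA, $Q_t(x_t',a_t')$ is at most $SQ_t(x_t')$ divided by the smallest positive rank weight. Hence $Y_t/HQ_t(i_t)$ is bounded by a deterministic constant. Its conditional mean is one.

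Put $\tilde\alpha_t(i)=\alpha_t(i)Y_t/HQ_t(i_t)$. At $\partial$, let both $\alpha_t$ and $\tilde\alpha_t$ equal the step size of some fixed pair in $\mathsf G$. Then (2) becomes

$$Q_{t+1}=(1-\alpha_t)Q_t+\tilde\alpha_t\,FQ_t,\qquad\tilde\alpha_t\ge0.\tag{8}$$

By (3), $\alpha_t=O(t^{-\varepsilon})$ and the sums of $\alpha_t$ over dyadic intervals are bounded. Hence $\sum_tt^{\varepsilon/2}\alpha_t^2<\infty$. The martingale $\sum_tt^{\varepsilon/4}(\tilde\alpha_t-\alpha_t)$ therefore has finite predictable quadratic variation and converges w.p.1. Summation by parts gives

$$\sum_{s\ge t}(\tilde\alpha_s-\alpha_s)=O(t^{-\varepsilon/4}).$$

After reducing $\varepsilon$, both $\alpha$ and $\tilde\alpha$ satisfy (3), with possibly different constants $A_i$. We fix such a sample path. The rest of the argument is deterministic.

**Step 2: the ratios $FQ_t/Q_t$ are bounded.** Let $F^\vee Q(i)$ be the largest $Q^{(l)}(x')$ for which $K(i,x')\omega_{x'}(l)>0$. There is $C\ge1$ such that $C^{-1}F^\vee\le F\le CF^\vee$ on positive vectors.

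Put $\Psi Q=\max\{Q,F^\vee Q\}$ and $N=|\bar{\mathsf G}|$. For each threshold $\lambda$, the set $\{i:\Psi Q(i)\ge\lambda\}$ contains $\{i:Q(i)\ge\lambda\}$ and is determined by it. Under iteration these sets stabilize within $N$ steps. Thus $\Psi^{N+1}=\Psi^N$, and

$$F\Psi^NQ\le C\,\Psi^NQ.\tag{9}$$

The sums of $\alpha_t(i)$ and of $\tilde\alpha_t(i)$ over $s\le t<2s$ tend to $c\log2$. So, for large $s$, the product of $1-\alpha_t(i)$ over this interval is at least a constant $b>0$. By (8), $Q_t\ge bQ_s$ for $s\le t\le2s$, and

$$Q_{2s}\ge bQ_s+b^2\Big(\sum_{t=s}^{2s-1}\tilde\alpha_t\Big)FQ_s\ge b_1\Psi Q_s$$

for a constant $b_1>0$. With $\bar Q=\Psi^NQ_s$, it follows that $Q_t\ge b\,b_1^N\bar Q$ for $2^Ns\le t\le2^{N+1}s$.

In the other direction, $Q_s\le\bar Q$. Induction using (8) and (9) gives

$$Q_t\le\prod_{j=s}^{t-1}(1+C\|\tilde\alpha_j\|)\,\bar Q\le B\bar Q$$

on the same interval, with $B$ independent of $s$. Hence $FQ_t\le BC\bar Q\le BC(b\,b_1^N)^{-1}Q_t$ there. These intervals cover all large $t$.

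**Step 3: interpolation.** Choose an integer $D\ge2/\varepsilon$. Put $t_m=m^D$ and $h_m=c\log(t_{m+1}/t_m)\asymp1/m$. The sums of $\alpha_t(i)$ and of $\tilde\alpha_t(i)$ over $[t_m,t_{m+1})$ are both $h_m+O(m^{-2})$.

By Step 2 and (8), $Q_t=Q_{t_m}(1+O(1/m))$ on $[t_m,t_{m+1}]$. Monotonicity and homogeneity give the same relation between $FQ_t$ and $FQ_{t_m}$. Summing (8) yields

$$Q_{t_{m+1}}-Q_{t_m}=h_m(FQ_{t_m}-Q_{t_m})+O(m^{-2})\,Q_{t_m}.$$

Let $\zeta$ interpolate linearly between the values $\zeta(c\log t_m)=Q_{t_m}$. On the $m$-th interval, $\dot\zeta=F\zeta-\zeta+O(1/m)\zeta$, and $1/m=O(e^{-\tau/(cD)})$. The function $\xi=e^\tau\zeta$ has the required properties. □

### 4.3. Solving the Differential Equation

Consider functions $u_i(\tau)=e^{\rho_i\tau}p_i(\tau)$, $i\in\bar{\mathsf G}$, where $\rho_i>0$ and $p_i$ is a polynomial with positive leading coefficient. Any two such functions are eventually ordered. A ranking $\pi$ is *compatible* with $u$ if it is $u(\tau)$-greedy for all large $\tau$. We call $u$ a *profile* if, for a compatible $\pi$ and all $i$,

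$$M_\pi(i,j)=0\ \text{ when }\rho_j>\rho_i,\qquad p_i'+\rho_ip_i=\sum_{j:\,\rho_j=\rho_i}M_\pi(i,j)\,p_j.\tag{10}$$

Compatible rankings differ only by permuting actions with identical functions $u_j$, so the choice of $\pi$ does not matter. Every profile is an approximate solution.

**Lemma 4.4.** *A profile exists.*

*Proof.* Extend $F$ continuously to $[0,\infty]^{\bar{\mathsf G}}$, omitting terms with coefficient zero. For $s>0$, iterate $z\mapsto(\mathbb 1+Fz)/s$ from $0$. The increasing limit $z(s)$ solves $sz=\mathbb 1+Fz$. It is the least nonnegative vector with $sz\ge\mathbb 1+Fz$, and it is nonincreasing in $s$.

All entries of $z(s)$ are finite if $s>\|F\mathbb 1\|$, and all are infinite if $s\le\min_iF\mathbb 1(i)$. Hence

$$\rho_i:=\inf\{s:z_i(s)<\infty\}\in(0,\infty).$$

We claim that $z_i(s)\to\infty$ as $s\downarrow\rho_i$. Let $\bar z=\lim_{s\downarrow\rho_i}z(s)$, so that $\rho_i\bar z=\mathbb 1+F\bar z$. Choose $h\in(0,\rho_i)$ with $h\bar z_j\le1/2$ for every finite entry $\bar z_j$. Then $(\rho_i-h)2\bar z\ge\mathbb 1+F(2\bar z)$, so $z(\rho_i-h)\le2\bar z$. This forces $\bar z_i=\infty$.

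Now fix one of the values $\rho$ taken by the $\rho_i$, and let $J=\{j:\rho_j\le\rho\}$. For $s$ slightly above $\rho$, the finite entries of $z(s)$ are exactly those in $J$. Choose $s_m\downarrow\rho$ along which a single ranking $\pi$ is $z(s_m)$-greedy. Then $M_\pi(i,j)=0$ for $i\in J$ and $j\notin J$. For large $m$, the restriction of $z(s_m)$ to $J$ equals $R(s_m)$, where

$$R(s)=\big(s\,\mathrm{Id}-M_\pi|_{J\times J}\big)^{-1}\mathbb 1.$$

If $\rho_j<\rho$, then $R_j(s_m)$ is bounded, so $[R_j]_\rho=0$. If $\rho_j=\rho$, then $R_j(s_m)\to\infty$, and we define $u_j=[R_j]_\rho$. This function has the required form. Taking residues in $sR=\mathbb 1+M_\pi R$ gives (10), with this $\pi$, for the rows with $\rho_i=\rho$.

Repeating the construction for each $\rho$ defines $u$. The ranking used for $\rho$ lists, at each state, the actions with $\rho_j>\rho$ first and those with $\rho_j<\rho$ last. By (6), it lists the remaining actions in the eventual order of their functions $u_j$. A compatible ranking does the same. Hence (10) also holds for a compatible ranking. □

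**Proposition 4.1.** *For every approximate solution $\xi$, there is a profile $u_i=e^{\rho_i\tau}p_i$ such that $e^{-\rho_i\tau}\xi_i-p_i$ is negligible for every $i$.*

*Proof.* **Step 1: separating the growth orders.** Let $u^0$ be the profile from Lemma 4.4, with exponents $\rho_i$ and degrees $k_i$. Let $\eta$ and $\eta^0$ be the errors of $\xi$ and $u^0$ in (7). For large $T$, put $E(\tau)=\int_T^\tau(\|\eta\|+\|\eta^0\|)$, which is bounded.

Then $e^{-E}\xi$ is a subsolution of $\dot y=Fy$, and $\lambda e^Eu^0$ is a supersolution for every $\lambda>0$. Lemma 4.1 and the symmetric argument give

$$\xi_i\asymp e^{\rho_i\tau}\tau^{k_i}.$$

Call $(\rho_i,k_i)$ the *level* of $i$, and order levels lexicographically. For large $\tau$, every $\xi(\tau)$-greedy ranking lists actions by decreasing level. Each level thus occupies a fixed block of ranks at each state. By (10) for $u^0$ and positivity of the leading coefficients, a row of $F$ gives zero weight to all blocks above its own level.

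We construct the $p_i$, with degrees $k_i$, by induction from the lowest level upward. Fix a level $(\rho,k)$, with index set $I$, and put $y=e^{-\rho\tau}\xi|_I$. Then $y\asymp\tau^k\mathbb 1$, and $y$ satisfies

$$\dot y=F_Iy-\rho y+f(\tau)\tag{11}$$

up to a negligible error. Here $F_I$ is the contribution of level $I$ to its own rows. Its entries are nonnegative combinations of order statistics.

The term $f$ comes from the lower levels with exponent $\rho$, since smaller exponents contribute negligibly. By the induction hypothesis and the Lipschitz property of order statistics, each $f_i$ is a nonnegative combination of polynomials $p_j$ of degree less than $k$. Hence $f$ is eventually nonnegative and nondecreasing, and $f=0$ if $k=0$.

Steps 2–5 produce a polynomial vector $p$ and a vector $\varphi$ with positive entries such that

$$p\text{ solves (11) for large }\tau,\qquad y-p\to0,\qquad p/\tau^k\to\varphi,\qquad F_I\varphi=\rho\varphi.\tag{12}$$

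**Step 2: a positive eigenvector.** The field $V(z)=e^{-z}F_I(e^z)-\rho\mathbb 1$ satisfies the hypotheses of Lemma 4.2(a). If $k=0$, that lemma applies to $\log y$ and gives (12), with $p=\varphi=\lim y$.

For Steps 2–5, now assume $k\ge1$. The bounded function $z=\log(y/\tau^k)$ satisfies $\dot z=V(z)+O(1/\tau)$. By the Arzelà–Ascoli theorem, a sequence of its time shifts converges to a bounded exact solution of $\dot z=V(z)$. Lemma 4.2(a) then yields a strictly positive $\psi$ with $F_I\psi=\rho\psi$.

**Step 3: a polynomial solution.** Let $\hat f(s)=\int_0^\infty e^{-s\tau}f(\tau)\,d\tau$. This is a polynomial in $1/s$. It is nonnegative for small $s>0$, and $[\hat f]_0=f$. For such $s$, the map

$$w\mapsto\frac{F_Iw+\hat f(s)+\psi}{\rho+s}$$

preserves the order interval $[\psi/s,\lambda\psi]$ when $\lambda$ is large. It therefore has a fixed point $w(s)\ge\psi/s$.

Along some sequence $s_m\downarrow0$, a single ranking sorts $w(s_m)$. Let $M$ be the matrix of $F_I$ for this ranking. For large $m$ we have $w(s_m)=R(s_m)$, where

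$$R(s)=\big((\rho+s)\mathrm{Id}-M\big)^{-1}\big(\hat f(s)+\psi\big).$$

Put $\bar y=[R]_0$. Taking residues gives $\dot{\bar y}=M\bar y-\rho\bar y+f$. By (6), the same ranking eventually sorts $\bar y$, and eventually $\bar y\ge\psi$. Thus $\bar y$ is a positive polynomial solution of (11) for large $\tau$.

**Step 4: the leading terms agree.** Write the error of $y$ in (11) as $\eta y$, with $\eta$ negligible. For large $T$, put

$$y^\pm(\tau)=\exp\Big(\pm\int_T^\tau\|\eta\|\Big)\,y(\tau).$$

Since $f\ge0$, the function $y^+$ is a supersolution of (11) and $y^-$ is a subsolution. Likewise, $\lambda\bar y$ is a supersolution and $\bar y/\lambda$ is a subsolution for $\lambda\ge1$. Lemma 4.1 gives $\bar y\asymp y$. Hence $\bar y/\tau^k$ tends to a strictly positive vector $\varphi$, and (11) implies $F_I\varphi=\rho\varphi$.

Since $f$ is nondecreasing, a forward time shift of a supersolution is again a supersolution. All entries of $y$ and $\bar y$ tend to infinity. We can therefore choose $h>0$ such that

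$$y^-(\tau)\le\bar y(\tau+h),\qquad\bar y(\tau)\le y^+(\tau+h)$$

at $\tau=T$. By Lemma 4.1, these inequalities persist for all $\tau\ge T$. As $\bar y$ is polynomial,

$$\limsup_{\tau\to\infty}\|\log(y/\bar y)\|\le\int_T^\infty\|\eta\|.$$

Letting $T\to\infty$ proves that $y/\tau^k\to\varphi$.

**Step 5: the remaining terms.** For a polynomial vector $g$ on $I$, define $F_I[g]w$ as follows. At each state, rank the entries in $I$ by the eventual order of $g$, break ties by $w$, and apply the weights of $F_I$ to $w$ in that order.

This map is a nonnegative combination of order statistics taken within the tie classes of $g$. It is therefore Lipschitz, order preserving and positively homogeneous. If $g/\tau^j\to\varphi$ for some $j\ge0$, then $\varphi$ is constant on tie classes and the ranking sorts $\varphi$. Consequently,

$$F_I[g](w+a\varphi)=F_I[g]w+a\rho\varphi\qquad(a\in\mathbb R).\tag{13}$$

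For large $\tau$, both $y$ and $\bar y$ respect every strict inequality between entries of $\varphi$. So $F_I$ can be replaced by $F_I[\varphi]$ in their equations. By (13) and Lemma 4.1, $y$ lies between $\bar y-a(\tau)\varphi$ and $\bar y+a(\tau)\varphi$, where $a(T)$ is large and $\dot a=\|\eta y/\varphi\|$. Hence $y-\bar y$ is bounded.

Put $g=\bar y-\bar y(0)$. Any two entries of $g$ either coincide or move infinitely far apart. Thus $F_I(g+w)=F_Ig+F_I[g]w$ for bounded $w$ and large $\tau$. Subtracting the equations for $y$ and $\bar y$ shows that the bounded function $w=y-g$ satisfies, up to a negligible error,

$$\dot w=F_I[g]w-\rho w+b,\qquad b:=\rho\bar y(0)-F_I[g]\bar y(0).$$

By (13), Lemma 4.2(a) applies to $w/\varphi$. So $w$ tends to a zero $w^*$ of the right-hand side, and $p=g+w^*$ satisfies (12).

**Step 6: the rate.** For any $k\ge0$, put $d=y-p$, which tends to zero. Entries of $p$ that are distinct polynomials eventually stay a positive distance apart. Hence $F_Iy=F_Ip+F_I[p]d$ for large $\tau$, and $\dot d-F_I[p]d+\rho d$ is negligible. Identity (13) holds with $g=p$, also when $k=0$. Lemma 4.2(b), applied to $d/\varphi$, shows that $d$ is negligible.

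This completes the induction. The functions $u_i=e^{\rho_i\tau}p_i$ have the same levels as $u^0$. The zero weights found in Step 1 and the equations (11) for the polynomials together give (10). □

### 4.4. Remaining Proofs in Section 3.1

It remains to connect profiles with the finite-horizon problem. For a profile $u$, let $\hat u_n$ be its $n$-th derivative at $\tau=0$. If $p_i$ has degree $k_i$ and leading coefficient $a_i$, then

$$\hat u_n(i)=\sum_{j=0}^{k_i}\binom nj\rho_i^{\,n-j}p_i^{(j)}(0)\sim a_i\,\rho_i^{\,n-k_i}n^{k_i}.\tag{14}$$

**Lemma 4.5.** *Let Assumption 3.1 hold. Let $u$ be a profile with $u_\partial=e^\tau$, let $\pi$ be compatible with $u$, and let $Z\subset\mathsf X$.*

*(a) We have $q_n^{\pi,Z}\asymp\hat u_n$ and $v_n^{\pi,Z}\asymp S\hat u_n$.*

*(b) If all expected rewards are positive, then $q_n^{\pi,Z}(i)\sim\hat u_n(i)$ whenever $\rho_i=1$. Also, $v_n^{\pi,Z}(x)\sim S\hat u_n(x)$ whenever the latter grows subexponentially.*

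*Proof.* Write $z_n=q_n^{\pi,Z}$ and $\tilde F=KS_{\pi,Z}$. Then $z_{n+1}=\tilde Fz_n$, and every $z_n$ is strictly positive.

Formula (14) also applies to the difference of two entries of $u$ with the same exponent. Therefore $\pi$ is $\hat u_n$-greedy for large $n$. This gives $S_{\pi,Z}\hat u_n=S\hat u_n$ and $\tilde F\hat u_n=M_\pi\hat u_n$. By (10), $\dot u_i=\sum_{\rho_j=\rho_i}M_\pi(i,j)u_j$. Differentiating $n$ times, we obtain, for large $n$,

$$\hat u_{n+1}\le\tilde F\hat u_n\le(1+\eta_n)\hat u_{n+1},\qquad\sum_n\eta_n<\infty,\tag{15}$$

where $\eta_n\ge0$ accounts for the entries with smaller exponents. Since $\tilde F$ and $S_{\pi,Z}$ are order preserving and positively homogeneous, iteration of (15) proves (a).

For (b), $z_n\ge r$ on $\mathsf G$ implies that all $\rho_i\ge1$. Let $B\subset\mathsf G$ consist of the pairs with $(\rho_i,k_i)=(1,0)$. On $B$, the vector $\hat u_n$ equals the constant $p$. On $\mathsf G\setminus B$, both $z_n$ and $\hat u_n$ tend to infinity.

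We first show that $z_n\to p$ on $B$. The unbounded entries eventually occupy the top ranks, and they receive zero weight in the rows of $B$. Hence, on $B$ and for large $n$,

$$z_{n+1}=r+F_Bz_n,\qquad p=r+F_Bp,$$

for a fixed order preserving, positively homogeneous map $F_B$. If $B$ is nonempty, let $\theta=\min_Br/p\in(0,1]$. The bounds $(1-a)p\le z_n\le(1+b)p$, with $a\in[0,1]$ and $b\ge0$, imply the same bounds for $z_{n+1}$ with $a$ and $b$ multiplied by $1-\theta$. This proves the convergence.

Now fix $\lambda>1$. Choose $N$ so large that $\prod_{n\ge N}(1+\eta_n)\le\lambda$ and $p/\lambda\le z_n\le\lambda p$ on $B$ for all $n\ge N$. The entries at $\partial$ equal one, and all other entries outside $B$ diverge. So there is an integer $h\ge0$ with $z_N\le\lambda\hat u_{N+h}$ and $\hat u_N\le\lambda z_{N+h}$. By (15),

$$z_n\le\lambda^2\hat u_{n+h},\qquad\hat u_n\le\lambda z_{n+h}\qquad(n\ge N).$$

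These inequalities are preserved by $S_{\pi,Z}$. The sequences $\hat u_n(i)$ and $S\hat u_n(x)$ in (b) are eventually polynomials in $n$, so the shift by $h$ does not affect their asymptotic ratios. Letting $\lambda\downarrow1$ proves (b). □

*Proof of Theorem 3.1.* Apply Proposition 4.1 to the approximate solution from Lemma 4.3. This gives (4) and a profile $u$ with $u_\partial=e^\tau$. Lemma 4.5(a) with $Z=\emptyset$, together with (14), gives $q_n(i)\asymp\rho_i^{\,n}n^{k_i}$. In particular, $\rho_i$ and $k_i$ do not depend on the sample path. □

*Proof of Theorem 3.2.* Let $u$ be the same profile, and suppose that eventually $u_i>u_j$. Either $\rho_i>\rho_j$, or the exponents agree and $p_i-p_j$ is eventually bounded below by a positive constant. In both cases, (4) gives $Q_t(i)>Q_t(j)$ for large $t$. Hence, after a finite time, every $Q_t$-greedy ranking is compatible with $u$.

Lemma 4.5, applied to $Z$ and to $\emptyset$, now gives both optimality statements. If expected rewards are positive and $\rho_i=1$, both sides of (5) equal the leading coefficient of $p_i$, by (4), (14) and Lemma 4.5(b). □

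## 5. Step Sizes and Signs

Under eventual discounting, Q-learning converges for all Robbins–Monro step sizes and for rewards of either sign. Neither freedom survives in general. The first example shows, in particular, that among the visit-count schedules $(n+1)^{-\kappa}$ with $1/2<\kappa\le1$, only $\kappa=1$ is always reliable.

**Proposition 5.1.** *Use either the step size $(n+1)^{-\kappa}$ at the $n$-th visit to a pair, with $1/2<\kappa<1$, or the step size $1/(t+1)$ at time $t$. There is a maximization problem with one state and two actions, satisfying Assumption 3.1, and a periodic exploration rule under which the greedy policy eventually earns $2^n-1$, while $v_n=(3^n-1)/2$.*

*Proof.* Let both rewards be $1$, let the discount factors be $2$ and $3$, and set $v_0=0$ and $Q_1=(1,1)$. In each round, play action 1 exactly $m$ times and then action 2 once.

Let $\gamma_j$ be the step size of action 2 in round $j$. The steps of action 1 in that round add up to at least $m^{1-\kappa}\gamma_j$ under the first schedule, and at least $m\gamma_j$ under the second. Choose $m$ so that this total is at least $9\gamma_j$.

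Both Q-factors are nondecreasing. Let $W_j\ge1$ be their maximum at the start of round $j$. During the round, $Q(1)$ rises by at least $9\gamma_jW_j$. Since step sizes tend to zero, for large $j$ the maximum is at most $2W_j$ when action 2 is updated. Thus $Q(2)$ rises by at most $\gamma_j(1+6W_j)\le7\gamma_jW_j$.

The difference $Q(1)-Q(2)$ therefore gains at least $2\gamma_j$ per round, and within a round it never falls below its starting value. Since $\sum_j\gamma_j=\infty$, action 1 is eventually the only greedy action. □

**Proposition 5.2.** *Theorem 3.1 can fail if reward samples take both signs, even when expected rewards are positive.*

*Proof.* Take one state and one action, with $\beta=2$, $v_0=0$, $Q_1=1$ and $\alpha_t=1/(t+1)$. Let the rewards be independent and equal to $4$ or $-2$ with equal probability. Then $q_n=2^n-1$, and

$$Q_{t+1}=Q_t+\alpha_t(r_t+Q_t).$$

As long as all rewards equal $-2$, we have $Q_t=2-(t+1)/2$. So $Q_{13}=-5$ with probability at least $2^{-12}$. On that event, the inequality $Q_{t+1}+4\le(1+\alpha_t)(Q_t+4)$ forces $Q_t\to-\infty$. □

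## Appendix A. Appendix

*Proof of Lemma 3.1.* For (a), the first $n$ steps of a pair add up to $c\log n$ plus a constant, with error $O(1/n)$. Substituting $n=\nu_it+O(t^{1-\varepsilon})$ gives (3). A finite irreducible Markov chain satisfies the visit condition for every $\varepsilon<1/2$, by the law of the iterated logarithm.

For (b), the cap $1/2$ is eventually inactive, and the steps then telescope. Their sum before time $t$ is a constant plus $c\log s_t(i)=c\log t+O(t^{-\varepsilon})$. In a communicating model with action probabilities bounded below, each pair is visited within the next $|\mathsf X|+1$ periods with conditional probability bounded below. The Borel–Cantelli lemma gives $t-s_t(i)=O(\log t)$ w.p.1. □

*Proof of Lemma 4.1.* Let $m=\max_i(y_i-z_i)^+$, and work on a compact time interval. At almost every time with $m>0$, we have $\dot m=\dot y_i-\dot z_i$ for an index $i$ attaining the maximum. Then $y\le z+m\mathbb 1$, with equality at $i$. So

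$$\dot m\le V_i(z+m\mathbb 1)-V_i(z)\le\Lambda m$$

for a local Lipschitz constant $\Lambda$. Since $m(T)=0$, Gronwall's inequality gives $m=0$. □

*Proof of Lemma 4.2.* Let $\Phi_s$ be the flow of $V$. By Lemma 4.1 and invariance under constant shifts, $\Phi_s$ is nonexpansive in the maximum norm. The same comparison gives

$$\|z(T+s)-\Phi_sz(T)\|\le\int_T^\infty\|\dot z-V(z)\|\le Ce^{-\delta T}\qquad(s\ge0).\tag{16}$$

In particular, $y(s)=\Phi_sz(T)$ is bounded and exists for all $s\ge0$.

(a) We first show that $y$ converges. Let $w,w'$ lie in a fixed bounded set, and put $a=\max_j(w_j'-w_j)$. Raising all entries of $w'$ except the $i$-th to those of $w+a\mathbb 1$ shows that

$$V_i(w')-V_i(w)\le\Lambda\big(a-(w_i'-w_i)\big)$$

for a constant $\Lambda$. Apply this to $w=y(s)$ and $w'=y(s+h)$, divide by $h$, and let $h\downarrow0$. The Lipschitz function $\gamma=\dot y$ satisfies

$$\dot\gamma_i\le\Lambda\big(\max_j\gamma_j-\gamma_i\big).\tag{17}$$

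Hence $\max_j\gamma_j$ decreases to a limit $\lambda$.

Suppose that $\lambda>0$. Fix $U>0$ and put $\theta=\lambda e^{-\Lambda U}/2$. Take an interval $[s,s+U]$ on which $\max_j\gamma_j\le\lambda+\theta$, and choose $i$ with $\gamma_i(s+U)\ge\lambda$. By (17), the function $m=\lambda+\theta-\gamma_i$ satisfies $\dot m\ge-\Lambda m$ there, and $m(s+U)\le\theta$. Thus $m\le\lambda/2$ throughout the interval, so $y_i$ rises by at least $\lambda U/2$. For large $U$, this contradicts boundedness.

It follows that $\lambda\le0$. The same argument for $-y$ and the field $-V(-\,\cdot)$ gives $V(y(s))\to0$. Any cluster point of $y$ is therefore a zero of $V$. The distance from $y(s)$ to that point is nonincreasing, so $y$ converges to it. Letting $T\to\infty$ in (16) shows that $z$ also converges to a zero of $V$.

(b) Since $V(0)=0$, all orbits are bounded. By (a), $\Phi_s$ converges pointwise to a map $\Pi$. The maps $\Phi_s$ are nonexpansive, so the convergence is uniform on the unit ball. By homogeneity, there is $U>0$ such that $\|\Phi_Uw-\Pi w\|\le\|w\|/2$ for all $w$.

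Since $z\to0$, letting $s\to\infty$ in (16) gives $\|\Pi z(T)\|\le Ce^{-\delta T}$. Using (16) again,

$$\|z(T+U)\|\le\tfrac12\|z(T)\|+2Ce^{-\delta T}.$$

Iterating this inequality shows that $z$ is negligible. □
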